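\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ereg}{\mathcal{E}_{\mathrm{reg}}}
\newcommand{\Ecl}{\mathcal{E}_{\mathrm{cl}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Per}{Per}
\numberwithin{equation}{section}

\title{Explaining Any Classifier:\\ LIME Is Faithful at Most Scales, in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
LIME rests on the premise that a complicated model looks linear near the instance to explain. Existing theory describes the coefficients that LIME returns, but not the bandwidths at which this premise is true. We answer that question for surrogates fitted on undiscretized features. Take any classifier whose decision boundary has normalized area at most $\Gamma$. Over a range of bandwidths of logarithmic length $T$, the error of the linear surrogate is on average an $O(\sqrt{\log\Gamma/T})$ fraction of the error of a constant surrogate. This rate is optimal, does not depend on the dimension, and allows dependent features. For regression we prove a conservation law, exact for Gaussian data, and derive a bandwidth selection rule whose query cost is dimension-free. These results center the kernel at a noisy copy of the instance. With the usual centering, faithful bandwidths still exist below roughly $d^{-1/4}$, for every data distribution smoothed by Gaussian noise.
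\end{abstract}

\section{Introduction}

\subsection{Interpretability}

A person who receives the explanation of a prediction usually cannot inspect the model behind it. The explanation is then only useful if it describes what the model does. LIME (Ribeiro et al., 2016) was proposed as a way to get such a description for any classifier. It fits a linear surrogate on a neighborhood of the instance, and a \emph{bandwidth} sets the size of that neighborhood.

Garreau and von Luxburg (2020a) computed the output of LIME for linear models. They found that it is proportional to the gradient, that an unlucky bandwidth can erase an important feature, and that the surrogate is inaccurate in general. They left two questions open: what can be proved for a general model, and how should the bandwidth be chosen?

Calculus does not settle either one. A Lipschitz function is linear in the limit at almost every point, but the limit may be reached arbitrarily late. A decision boundary of small area may be wrinkled at any scale named in advance. So no fixed bandwidth suits all models. We show that \textbf{a given model cannot be far from linear at many scales}, and we determine how many.

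\subsection{Contributions}

\begin{enumerate}
\item For every classifier with normalized boundary area at most $\Gamma$, the surrogate is \textbf{faithful at most scales}. Relative error $\eps$ is reached after shrinking the neighborhood by a factor of at most $\Gamma^{O(1/\eps^2)}$, \textbf{in any dimension}.
\item For regression, the unexplained fraction of variance, summed over all scales, is at most the logarithm of a Rayleigh quotient of the model. For standard Gaussian data this is \textbf{an identity}.
\item Both bounds are \textbf{optimal}, however the linear surrogate is fitted.
\item For regression with Gaussian data, a simple rule \textbf{selects a faithful bandwidth} from a dimension-free number of queries.
\end{enumerate}

Section~2 fixes the setting. Section~3 states the results, Section~4 discusses them, and Section~5 outlines the main proof. Complete proofs are in the supplementary material.

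\section{LIME: Outline and notation}

\subsection{Intuition}

Let $f:\R^d\to\R$ be the model, $P$ the data distribution, and $\xi\sim P$ the instance. LIME draws new examples, weights them by their distance to $\xi$, and fits an affine function to the values of $f$.

On a very small neighborhood, $f$ is nearly constant and every reasonable surrogate has a small error. That says nothing about the features. We therefore always \textbf{divide the error of the linear surrogate by the error of the best constant}. This ratio is small only if the coefficients account for nearly all the local variation of $f$.

\subsection{Implementation choices and notation}

The letters $c,C$ denote positive absolute constants, and $\asymp$ is equality up to such constants. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$.

\paragraph{Sampling strategy.} New examples are drawn from $P$, and we work in the limit of infinitely many examples. We assume the following.

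\medskip\noindent\textbf{(H)} $P$ has a finite second moment and a density $e^{-U}$, where $U(x)-\lambda\|x\|^2/2$ is convex for some $\lambda\in\R$. The value $U=+\infty$ is allowed.\medskip

Since $\lambda$ may be negative, (H) covers multimodal densities whose logarithm has a bounded Hessian, as well as all log-concave densities. By \emph{the Gaussian case} we mean $P=\N(0,I_d)$ and $\lambda=1$. Up to standardization, this is the sampling of Garreau and von Luxburg (2020a).

\paragraph{Weights.} We use Gaussian weights of bandwidth $\nu$, centered at the \emph{jittered} instance $\zeta=\xi+\nu Z$, where $Z\sim\N(0,I_d)$. The weighted examples have law
\begin{equation}\label{eq:Q}
Q(dx)\propto\exp\Big(\frac{-\|x-\zeta\|^2}{2\nu^2}\Big)P(dx),
\end{equation}
which we call the \emph{neighborhood}. It is the conditional law of $\xi$ given $\zeta$. So $\xi$ is a typical point of its own neighborhood, and neighborhoods average to $P$. Theorem~\ref{th:nojitter} removes the jitter.

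We measure the size of $Q$ by the \emph{scale}
\[
s=(\nu^{-2}+\lambda)^{-1},
\]
and only consider $\nu\in(0,\infty]$ with $\nu^{-2}+\lambda>0$. For small bandwidths, $s\approx\nu^2$. In the Gaussian case, $s\in(0,1]$ and $Q=\N(\tilde\mu,sI_d)$ with $\tilde\mu\sim\N(0,(1-s)I_d)$.

\paragraph{Interpretable model.} The surrogate $\hat f(x)=\beta_0+\beta^\top x$ minimizes $\E_Q(f-\hat f)^2$. Let $r$ be the minimum. With $\E$ averaging over instance and jitter, set
\[
V(s)=\E\Var_Q(f),\qquad R(s)=\E\,r,\qquad \Ereg(s)=\frac{R(s)}{V(s)}.
\]
Thus $1-\Ereg$ is LIME's coefficient of determination, pooled over instances.

\paragraph{Regression vs.\ classification.} For a classifier $f=\one_A$, the surrogate is a halfspace. Put $m=Q(A)$ and $b=\Cov_Q(f,x)\in\R^d$. Let $H=\{x:b^\top x>\theta\}$, with $\theta$ such that $Q(H)=m$; if $b=0$, use a fixed direction instead. In the Gaussian case $b=s\beta$, so $H$ is obtained by thresholding $\hat f$. Set
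\[
B(s)=\E\min(m,1-m),\qquad \Ecl(s)=\frac{\E\,Q(A\triangle H)}{B(s)}.
\]
We call $\Ereg$ and $\Ecl$ \emph{infidelities}. The area of the decision boundary is
$\Per(A)=\liminf_{h\downarrow0}(P(A^h)-P(A))/h$, where $A^h$ is the set of points at distance less than $h$ from $A$.

\subsection{Related work}

\paragraph{Theory of LIME.} The limiting coefficients are known for general models on tables, text and images (Garreau and von Luxburg, 2020b; Mardaoui and Garreau, 2021; Garreau and Mardaoui, 2021). Agarwal et al.\ (2021) and Tan et al.\ (2023) study Gaussian sampling around the instance without discretization. These works identify the surrogate and bound its sampling error. Visani et al.\ (2020) tune the bandwidth empirically, with Taylor's theorem as motivation, and Amoukou and Brunel (2026) still list this choice among the main weaknesses of LIME. We know of no earlier bound on the bandwidth needed for relative fidelity that covers general models.

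G\"unther et al.\ (2025) show that local explanations can be uninformative unless the complexity of the model is bounded. Our results quantify what such a bound yields for LIME.

\paragraph{Quantitative differentiation.} That functions and sets are flat at most scales is a classical theme (Dorronsoro, 1985; Jones, 1990; Cheeger et al., 2011). Hyt\"onen and Naor (2019) use the heat flow to control the dependence on the dimension for functions, with errors measured against a global norm. Mossel and Neeman (2018) show that noise-stable Gaussian sets become \emph{correlated} with halfspaces after a random zoom. We need the error to be a vanishing fraction of the local variation.

\paragraph{Stochastic localization.} As $\nu$ decreases, the measures \eqref{eq:Q} form the localization process of Eldan (2013), in the form used by Lee and Vempala (2017) and interpreted by El Alaoui and Montanari (2022). Our regression bound is a short consequence of a variance inequality that is standard there (Chen and Eldan, 2022); the new observation is that its slack controls the error of LIME. The classification bound builds on Eldan (2015), who measures the distance to a halfspace through the center of mass, and who also uses the noise stability of halfspaces as a potential.

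\section{Theoretical fidelity of the surrogate model}

Fix a starting scale $s_0$. In the Gaussian case one can take $s_0=1$, where the neighborhood is $P$ itself.

\begin{theorem}[Every classifier is linear at most scales]\label{th:cl}
Assume (H). Let $A$ be a Borel set with $0<P(A)<1$, and let $\Gamma\ge2$ satisfy $\sqrt{s_0}\,\Per(A)\le\Gamma B(s_0)$. Then, for every $T>0$,
\[
\frac1T\int_{e^{-T}s_0}^{s_0}\Ecl(s)\,\frac{ds}{s}\le C\sqrt{\frac{\log\Gamma}{T}}.
\]
In particular, for each $\eps\in(0,1)$, some $s\in[\Gamma^{-C/\eps^2}s_0,\,s_0]$ has $\Ecl(s)\le\eps$.
\end{theorem}

The boundary need not be smooth, and no constant depends on $d$ or $P$.

\begin{theorem}[Conservation of infidelity]\label{th:reg}
Assume (H). Let $f\in L^2(P)$ be locally Lipschitz with $\Var_P f>0$. Then
\begin{equation}\label{eq:cons}
\int_0^{s_0}\Ereg(s)\,\frac{ds}{s}\le\log\frac{s_0\,\E\|\nabla f(\xi)\|^2}{V(s_0)},
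\end{equation}
with equality in the Gaussian case. If the quotient on the right is at most $\kappa$, where $\kappa>1$, then for each $\eps\in(0,1)$ some $s\in[\kappa^{-1/\eps}s_0,\,s_0]$ has $\Ereg(s)\le\eps$.

If $f$ is $L$-Lipschitz, the jitters can be coupled across bandwidths so that, with probability at least $1-\eta$ over instance and jitter,
\begin{equation}\label{eq:inst}
\int_0^{s_0}\frac{r}{L^2s}\,\frac{ds}{s}\le2\log\frac2\eta .
\end{equation}
\end{theorem}

\begin{theorem}[Optimality]\label{th:low}
Consider the Gaussian case with $s_0=1$.
\begin{enumerate}
\item[(i)] For all $\kappa\ge3$ and $\eps\in(0,1)$, there is a polynomial $p$ on $\R$ with $\E p=0$, $\Var p=1$ and $\E p'^2\le\kappa$ such that
\[
\Ereg(s)\ge\eps\big(1-4e^{-s\kappa^{1/\eps}/12}\big)\quad\text{for all }s\in(0,1].
\]
\item[(ii)] For all $\Gamma\ge C$ and $\eps\le c$, there are $d$ and $A\subset\R^d$ with $0<P(A)<1$ and $\Per(A)\le\Gamma B(1)$ such that $\Ecl(s)\ge\eps$ for all $s\in[\Gamma^{-c/\eps^2},1]$. This remains true if $H$ is replaced by any halfspace chosen as a function of $Q$.
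\end{enumerate}
\end{theorem}

The next result uses neither the jitter nor (H). Its unit of length is the noise level of the data.

\begin{theorem}[Usual centering, arbitrary smoothed data]\label{th:nojitter}
Let $\xi=\xi_0+Z_0$, where $\xi_0$ has any law and $Z_0\sim\N(0,I_d)$ is independent of it. Define the infidelities with $Q=\N(\xi,sI_d)$. If $\xi_0=0$, one may instead use $Q=\N((1-s)\xi,sI_d)$, which is \eqref{eq:Q} with $\zeta=\xi$.

Let $f$ take values in $[0,1]$, with $v_0=\E\Var(f(\xi)\mid\xi_0)>0$. Let $\eps,s_0\in(0,1)$ satisfy
\begin{equation}\label{eq:small}
s_0\sqrt d\,\log\frac{e}{\eps s_0v_0}\le\frac1{32}.
\end{equation}
\begin{enumerate}
\item[(i)] If $f=\one_A$ and $\Per(A)\le\Gamma v_0$ with $\Gamma\ge2$, then some $s\in[\Gamma^{-C/\eps^2}s_0,s_0]$ has $\Ecl(s)\le2\eps$.
\item[(ii)] If $f$ is locally Lipschitz and $\E\|\nabla f(\xi)\|^2\le\kappa v_0$ with $\kappa>1$, then some $s\in[\kappa^{-1/\eps}s_0,s_0]$ has $\Ereg(s)\le2\eps$.
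\end{enumerate}
\end{theorem}

Finally, a faithful bandwidth can be found without fitting any surrogate. In the Gaussian case, $V(s)=\frac12\E(f(x)-f(x'))^2$, where $x,x'$ are standard Gaussian vectors with correlation $1-s$. Let $\hat V(s)$ be a median-of-means estimate of this expectation.

\begin{quote}
\textbf{Bandwidth rule.} Try $s=1,\frac12,\frac14,\dots$ and stop as soon as $2\hat V(s/2)\le(1+2\eps)\hat V(s)$. Return $\nu=\sqrt{s/(1-s)}$.
\end{quote}

\begin{theorem}[Choice of the bandwidth]\label{th:rule}
In the Gaussian case, let $f$ be nonconstant and $L$-Lipschitz. Let $\kappa\ge\max(2,L^2/\Var f)$, let $\eps,\eta\in(0,1)$, and set $J=\lceil\eps^{-1}\log_2\kappa\rceil+2$. With probability at least $1-\eta$, the rule stops after $O(\kappa^2\eps^{-2}J\log(J/\eta))$ queries, at a scale $s\ge\kappa^{-1/\eps}$ such that $\Ereg(s)\le6\eps$ and every larger dyadic scale has infidelity greater than $\eps$.
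\end{theorem}

\section{Consequences of the main results}

\paragraph{Concrete models.} Take Gaussian data and classes of probability at least $1/10$. The boundary of a tree ensemble with $k$ splits lies in $k$ hyperplanes, so $\Gamma=O(k)$, whatever the thresholds, leaf values and number of features. For an intersection of $k$ halfspaces, $\Gamma=O(\sqrt{\log k})$ by a bound of Nazarov (Klivans et al., 2008). In both cases only $\log\Gamma$ enters the average infidelity.

\paragraph{Error of the surrogate model.} Since $Q$ is the conditional law of $\xi$, we have $R(s)=\E(\hat f(\xi)-f(\xi))^2$. Likewise, $\E\,Q(A\triangle H)$ is the probability that the surrogate mislabels $\xi$. So Theorems~\ref{th:cl} and~\ref{th:reg} also control the error \textbf{at the instance itself}.

\paragraph{Missed features.} In the Gaussian case, measure the local importance of a set $S$ of features by $\mathrm{Imp}(S)=\E_Q\Var_Q(f\mid x_{S^c})$. This includes every interaction that involves $S$. The map $f\mapsto f-\E_Q[f\mid x_{S^c}]$ is an orthogonal projection that preserves the affine functions. Hence, for all $S$ at once,
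\[
s\|\beta_S\|^2\le\mathrm{Imp}(S)\le s\|\beta_S\|^2+r .
\]
If $\Ereg(s)\le\eps$, \textbf{the importance that the coefficients fail to report is on average at most $\eps V(s)$}. This holds even if $S$ is chosen after seeing the explanation.

\paragraph{Influence of the bandwidth.} Faithful explanations are also stable. In the Gaussian case, if $\Ereg(s)\le\eps$, Lemma~\ref{lem:herm} gives
\[
\E\sup_{s/2\le s'\le s}\|\beta(s')-\beta(s)\|^2\le\frac{4\eps}{1-\eps}\,\E\|\beta(s)\|^2 .
\]
Within that range of scales, a feature that carries a sizable share of the explanation can rarely be switched off.

\paragraph{Role of the jitter.} With $\zeta=\xi$ in the Gaussian case, the neighborhoods average to $\N(0,(1-s+s^2)I_d)$. If $s(1-s)\sqrt d\to\infty$, that is, if $d^{-1/4}\ll\nu\ll d^{1/4}$, Chebyshev's inequality shows that $\|x\|^2$ separates this law from $P$ with vanishing error. A model can then be altered on almost all of LIME's weighted examples and on almost none of the data, as in the attack of Slack et al.\ (2020). This explains the factor $\sqrt d$ in \eqref{eq:small}.

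\paragraph{Limitations.} We do not cover the default binning of continuous features, and no such fidelity guarantee is possible for it. A binary variable has squared correlation at most $2/\pi$ with a Gaussian one, so that surrogate has infidelity at least $1-2/\pi$ even for linear $f$.

Apart from \eqref{eq:inst}, our guarantees are averages over instances. We assume that $Q$ can be sampled, and we do not bound the sampling error of the fit. Finally, the faithful bandwidth may be very small. Theorem~\ref{th:low} shows that this cannot be avoided.

\section{Proof of Theorem~\ref{th:cl}}

\paragraph{Outline.} Shrinking the bandwidth amounts to observing $\xi$ with less and less noise. The local class probability $m$ is then a martingale with speed $\|b\|$. Write $g=\Phi^{-1}(m)$. The speed is at most $\sqrt s\,\varphi(g)$, and is near this value only if $A$ is close to $H$ (Lemma~\ref{lem:half}). At an unfaithful scale, the uncertainty about the label therefore decays more slowly than $\sqrt s$. It cannot do so for long, because isoperimetry gives $\E\varphi(g)\le\sqrt s\,\Per(A)$.

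\paragraph{Unbalanced neighborhoods.} This argument compares the error of the surrogate with $\E\varphi(g)$. We need to compare it with $B(s)$, which is much smaller when $|g|$ is typically large. So we must also show that, at most scales, the relevant neighborhoods contain both classes in comparable proportions.

\paragraph{Concluding the proof.} One potential does both jobs. We replace $\varphi(g)$ by the noise sensitivity of a halfspace of measure $m$, at a small noise parameter $a$ that is held \emph{fixed} along the process. The normalized potential may now decrease, at rate at most $a^2$. In exchange, it gains a term of order $\min(a^2g^2,1)$, which penalizes unbalanced neighborhoods. The average infidelity is then $O(a+\log\Gamma/(aT))$, and we optimize over $a$.

\section{Conclusion and future directions}

The premise of LIME holds at most scales for every classifier of finite boundary area and every regressor of finite gradient energy. The number of scales that must be searched is logarithmic in these quantities, and our bounds on it are optimal.

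Three questions remain open. Is there a bandwidth rule for hard classifiers with dimension-free query cost? What holds for data concentrated on a manifold, without smoothing? Which architectures admit a faithful bandwidth that is polynomial in $\eps$?

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
S.~Agarwal, S.~Jabbari, C.~Agarwal, S.~Upadhyay, Z.~S. Wu, and H.~Lakkaraju. Towards the unification and robustness of perturbation and gradient based explanations. \emph{ICML}, 2021.

S.~I. Amoukou and N.~J.-B. Brunel. Regional explanations: bridging local and global variable importance. arXiv:2604.11223, 2026.

D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 1996.

H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.

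L.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 2000.

J.~Cheeger, B.~Kleiner, and A.~Naor. Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. \emph{Acta Math.}, 2011.

Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.

J.~R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}, 1985.

A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory}, 2022.

R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 2013.

R.~Eldan. A two-sided estimate for the Gaussian noise stability deficit. \emph{Invent. Math.}, 2015.

M.~Fujisaki, G.~Kallianpur, and H.~Kunita. Stochastic differential equations for the non linear filtering problem. \emph{Osaka J. Math.}, 1972.

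D.~Garreau and U.~von Luxburg. Explaining the explainer: a first theoretical analysis of LIME. \emph{AISTATS}, 2020a.

D.~Garreau and U.~von Luxburg. Looking deeper into Tabular LIME. arXiv:2008.11092, 2020b.

D.~Garreau and D.~Mardaoui. What does LIME really see in images? \emph{ICML}, 2021.

E.~G\"unther, B.~Szabados, R.~Bhattacharjee, S.~Bordt, and U.~von Luxburg. When are local post-hoc explanations informative? arXiv:2508.11441, 2025.

T.~Hyt\"onen and A.~Naor. Heat flow and quantitative differentiation. \emph{J. Eur. Math. Soc.}, 2019.

P.~W. Jones. Rectifiable sets and the traveling salesman problem. \emph{Invent. Math.}, 1990.

G.~Kindler and R.~O'Donnell. Gaussian noise sensitivity and Fourier tails. \emph{CCC}, 2012.

A.~Klivans, R.~O'Donnell, and R.~Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.

Y.~T. Lee and S.~Vempala. Eldan's stochastic localization and the KLS hyperplane conjecture. \emph{FOCS}, 2017.

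D.~Mardaoui and D.~Garreau. An analysis of LIME for text data. \emph{AISTATS}, 2021.

E.~Mossel and J.~Neeman. Noise stability and correlation with half spaces. \emph{Electron. J. Probab.}, 2018.

D.~B. Owen. Tables for computing bivariate normal probabilities. \emph{Ann. Math. Statist.}, 1956.

M.~T. Ribeiro, S.~Singh, and C.~Guestrin. ``Why should I trust you?'' Explaining the predictions of any classifier. \emph{SIGKDD}, 2016.

M.~Sibuya. Generalized hypergeometric, digamma and trigamma distributions. \emph{Ann. Inst. Statist. Math.}, 1979.

D.~Slack, S.~Hilgard, E.~Jia, S.~Singh, and H.~Lakkaraju. Fooling LIME and SHAP. \emph{AIES}, 2020.

Z.~Tan, Y.~Tian, and J.~Li. GLIME: general, stable and local LIME explanation. \emph{NeurIPS}, 2023.

G.~Visani, E.~Bagli, and F.~Chesani. OptiLIME: optimized LIME explanations for diagnostic computer algorithms. arXiv:2006.05714, 2020.
\par}

\newpage
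\begin{center}{\Large Supplementary material}\end{center}

Section~7 sets up the localization process. Section~8 treats regression, and Section~9 proves Theorem~\ref{th:cl}. Sections~10 and~11 prove Theorems~\ref{th:low} and~\ref{th:nojitter}. Gaussian estimates and the external results (F1)--(F4) are gathered in Section~12.

\section{Setting}

Let $W$ be a standard Brownian motion independent of $\xi$, and set $y_t=t\xi+W_t$. For $t=\nu^{-2}$, take $\zeta=y_t/t$. This couples the jitters. By Bayes' formula, \eqref{eq:Q} is the law $Q_t$ of $\xi$ given $(y_u)_{u\le t}$. It is equivalent to $P$, and $\E Q_t=P$.

The scale is $s=1/(t+\lambda)$. By (H), $Q_t$ is \emph{$s$-log-concave}: its density is $e^{-\|x\|^2/(2s)}$ times a log-concave function. For a general model we write $m=\E_Qf$ and $b=\Cov_Q(f,x)$.

\section{Regression}

\begin{lemma}[Infidelity and the slope of $V$]\label{lem:slope}
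For $f\in L^2(P)$, the function $V$ is locally absolutely continuous, and $0\le R(s)\le V(s)-sV'(s)$ for almost every $s$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $Q$. By (F2), $\Sigma\preceq sI_d$. The variance explained by least squares is $b^\top\Sigma^{-1}b$, so
\begin{equation}\label{eq:expl}
\|b\|^2/s\le\Var_Qf-r .
\end{equation}
For bounded $f$, (F1) and It\^o's isometry give $\E m_{t_2}^2-\E m_{t_1}^2=\int_{t_1}^{t_2}\E\|b_t\|^2dt$. This extends to $f\in L^2(P)$ by truncation, because $b$ is linear in $f$ and \eqref{eq:expl} gives $\E\|b\|^2\le s\,\E f^2$. Since $V=\E f^2-\E m^2$ and $dt=-ds/s^2$, we get $sV'=\E\|b\|^2/s\le V-R$.
\end{proof}

\begin{lemma}[The Gaussian case]\label{lem:herm}
In the Gaussian case, let $w_k$ be the squared norm of the Hermite component of degree $k$ of $f\in L^2(P)$. Let $M_k$ be binomial with parameters $k$ and $s$. Then
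\begin{equation}\label{eq:herm}
V(s)=\sum_kw_k\Prob(M_k\ge1),\qquad R(s)=V(s)-sV'(s)=\sum_kw_k\Prob(M_k\ge2),
\end{equation}
and
\begin{equation}\label{eq:double}
\tfrac12R(s)\le2V(s/2)-V(s)\le R(s).
\end{equation}
If $\E\|\nabla f\|^2<\infty$, then also $s\,\E\sup_{s/2\le s'\le s}\|\beta(s')-\beta(s)\|^2\le4R(s)$.
\end{lemma}

\begin{proof}
Two independent draws $x,x'$ from the same $Q$ are standard Gaussian with correlation $1-s$. Hence $V(s)=\sum_kw_k(1-(1-s)^k)$. For polynomial $f$, integration by parts gives $\beta=\E_Q\nabla f$. Therefore
\[
V-R=s\,\E\|\beta\|^2=s\,\E[\nabla f(x)^\top\nabla f(x')]=\sum_kw_k\,ks(1-s)^{k-1}=sV'(s).
\]
The identity $V-R=sV'$ extends to $L^2(P)$ by continuity, which proves \eqref{eq:herm}.

Passing from $s$ to $s/2$ keeps each of the $M_k$ successes with probability $1/2$. So
\begin{align*}
2V(s/2)-V(s)&=\sum_kw_k\E\big[(1-2^{1-M_k})\one_{M_k\ge2}\big],\\
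s\big(V'(s/2)-V'(s)\big)&=\sum_kw_k\E\big[M_k2^{1-M_k}\one_{M_k\ge2}\big]\le R(s).
\end{align*}
The first line gives \eqref{eq:double}. Finally, $\beta=\E_{Q_t}\nabla f$ is a martingale in $t$ with $\E\|\beta\|^2=V'(s)$. The second line and Doob's inequality give the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reg}]
We have $V>0$ because $Q$ is equivalent to $P$. Lemma~\ref{lem:slope} reads
\begin{equation}\label{eq:mono}
0\le\frac{R(s)}{s^2}\le-\frac{d}{ds}\frac{V(s)}{s}.
\end{equation}
By (F2), $V(s)/s\le\E\|\nabla f(\xi)\|^2$. Dividing \eqref{eq:mono} by $V(s)/s$ and integrating gives \eqref{eq:cons}. In the Gaussian case the second inequality in \eqref{eq:mono} is an equality, and $V(s)/s\to\sum_kkw_k=\E\|\nabla f\|^2$ as $s\to0$. So \eqref{eq:cons} is an equality too. If $\Ereg>\eps$ on all of $[\kappa^{-1/\eps}s_0,s_0]$, the integral exceeds $\log\kappa$, which proves the second claim.

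Let $X$ be the integral in \eqref{eq:inst}, written as $\int X_t\,dt$ with $X_t\ge0$ adapted. Given the past at time $t$, the future is the same process started from $Q_t$, which satisfies (H) with parameter $\lambda+t$. Integrating \eqref{eq:mono} for that process gives
\[
\E\Big[\int_t^\infty X_u\,du\;\Big|\;(y_u)_{u\le t}\Big]\le1 .
\]
Write $X^n=n!\int_{t_1<\dots<t_n}X_{t_1}\cdots X_{t_n}$ and condition successively to get $\E X^n\le n!$. Hence $\E e^{X/2}\le2$, and Markov's inequality gives \eqref{eq:inst}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rule}]
Set $\Delta_j=2V(2^{-j-1})/V(2^{-j})-1$. By \eqref{eq:double},
\[
0\le\Delta_j\le\Ereg(2^{-j})\le\min(1,2\Delta_j).
\]
Moreover, $\prod_{j<n}(1+\Delta_j)=2^nV(2^{-n})/V(1)\le\kappa$. Since $1+\eps\ge2^\eps$, the first index with $\Delta_j\le\eps$ is at most $\eps^{-1}\log_2\kappa$.

Given $x+x'$, the difference $f(x)-f(x')$ is an odd, $2L$-Lipschitz function of $(x-x')/2\sim\N(0,\frac s2I_d)$. By Gaussian concentration, its fourth moment is at most $CL^4s^2$. By \eqref{eq:mono}, $V(s)\ge sV(1)\ge sL^2/\kappa$. So $O(\kappa^2\eps^{-2}\log(J/\eta))$ pairs per scale estimate $V$ at the first $J$ dyadic scales within relative error $\eps/5$, with probability at least $1-\eta$.

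On this event each $\Delta_j$ is estimated within $\eps$. The rule therefore stops no later than the first $j$ with $\Delta_j\le\eps$, and it stops only if $\Delta_j\le3\eps$. All the claims follow.
\end{proof}

\section{Proof of the main result}

Let $f=\one_A$. Then $0<m<1$. Put $g=\Phi^{-1}(m)$, and define the \emph{deficit} $\delta\le1$ by
\[
\|b\|=(1-\delta)\sqrt s\,\varphi(g).
\]

\begin{lemma}[A small deficit forces a halfspace]\label{lem:half}
We have $\delta\ge0$ and $Q(A\triangle H)\le4\varphi(g)\sqrt\delta$.
\end{lemma}

\begin{proof}
All expectations here are under $Q$. Passing to complements, we may assume $m\le1/2$. Let $u$ be the unit normal pointing into $H$, and set $Y=u^\top x/\sqrt s$. By (F4), $Y=S(G)$, where $G$ is a standard Gaussian function of $x$ and $S$ is increasing and $1$-Lipschitz. Thus $H=\{G>h\}$ with $h=-g\ge0$, and $S_1(z)=z-S(z)$ is nondecreasing.

We have $\Cov(G,\one_H)=\varphi(g)$, $\Cov(Y,\one_A)=\|b\|/\sqrt s$ and $Q(H)=Q(A)$. Hence
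\[
\delta\varphi(g)=\E\big[(S_1(G)-S_1(h))(\one_H-m)\big]+\E\big[(S(G)-S(h))(\one_H-\one_A)\big].
\]
Both integrands are nonnegative. Restricting them to $H\setminus A$ and using $1-m\ge1/2$ gives
\[
\delta\varphi(g)\ge\tfrac12\E\big[(G-h)\one_{H\setminus A}\big]\ge\frac{Q(H\setminus A)^2}{4\varphi(g)}.
\]
The last step holds because the density of $G$ is at most $\varphi(g)$ on $(h,\infty)$. Finally, $Q(A\triangle H)=2Q(H\setminus A)$.
\end{proof}

Fix $a\in(0,1]$ and define
\[
F(m)=\frac{\varphi(g)}{a}\int_0^a\frac{e^{-g^2y^2/2}}{1+y^2}\,dy,\qquad
\bar F=\frac{\varphi(g)}{a}\int_0^ae^{-g^2y^2/2}\,dy,\qquad
w=\varphi(g)e^{-a^2g^2/2}.
\]
The potential $F$ is a multiple of the $T$-function of Owen (1956). Clearly $F\le\bar F\le(1+a^2)F$ and $\bar F\le\varphi(g)$. Jensen's inequality gives
\begin{equation}\label{eq:gain}
\bar F/w=\int_0^1e^{a^2g^2(1-y^2)/2}\,dy\ge e^{a^2g^2/3}.
\end{equation}
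We use the time $\tau=\log(s_0/s)$, for which $d\tau=s\,dt$. Set
\[
N(\tau)=\E F(m),\qquad D(\tau)=\frac{\E[\bar F-(1-\delta)^2w]}{\E\bar F}\ge0 .
\]

\begin{lemma}[Growth of the potential]\label{lem:pot}
For almost every $\tau$, $\;D(\tau)\le a^2+2\,\dfrac{d}{d\tau}\log\dfrac{N(\tau)}{\sqrt s}$.
\end{lemma}

\begin{proof}
Since $dm=\varphi(g)\,dg$, differentiation under the integral gives
\[
F'(m)=-\frac1a\int_0^{ag}e^{-z^2/2}\,dz,\qquad F''(m)=-\frac{e^{-a^2g^2/2}}{\varphi(g)}.
\]
Both $F'(m)b$ and $F''(m)\|b\|^2=-s(1-\delta)^2w$ are bounded for $s\le s_0$. By (F1) and It\^o's formula, $N$ is absolutely continuous with $N'=-\frac12\E[(1-\delta)^2w]$. Therefore
\[
2\frac{d}{d\tau}\log\frac{N}{\sqrt s}=\frac{\E[F-(1-\delta)^2w]}{N}\ge\frac{\E[\bar F-(1-\delta)^2w]}{N}-a^2\ge D-a^2.\qedhere
\]
\end{proof}

\begin{lemma}[The potential controls the infidelity]\label{lem:ctrl}
At every scale, $\Ecl(s)\le C(a+D/a)$ and $B(s)\le CN$.
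\end{lemma}

\begin{proof}
Put $\omega=\min(a|g|,1)$, and write $\tilde\E[X]=\E[\bar FX]/\E\bar F$. By \eqref{eq:gain},
\[
\bar F-(1-\delta)^2w\ge\bar F\max\big(\delta,\,1-e^{-a^2g^2/3}\big)\ge\bar F\max(\delta,\omega^2/4).
\]
So $\tilde\E\sqrt\delta\le\sqrt D$ and $\tilde\E\,\omega\le2\sqrt D$.

By its definition, $\bar F\asymp\varphi(g)/\max(1,a|g|)$. By Mills' ratio, $\min(m,1-m)\asymp\varphi(g)/(1+|g|)$. Treating $a|g|\le1$ and $a|g|>1$ separately, we obtain
\begin{equation}\label{eq:minor}
\min(m,1-m)\asymp\frac{a\bar F}{a+\omega}.
\end{equation}
This gives $B\le CN$. With Jensen's inequality under $\tilde\E$, it also gives
\[
B(s)\ge c\,\E\bar F\cdot\frac{a}{a+2\sqrt D}.
\]

If $a|g|\le1$, Lemma~\ref{lem:half} gives $Q(A\triangle H)\le C\bar F\sqrt\delta$. Otherwise $Q(A\triangle H)\le2\min(m,1-m)\le Ca\bar F$, by \eqref{eq:minor}. Hence $\E\,Q(A\triangle H)\le C\,\E\bar F\cdot(a+\sqrt D)$. Dividing the two bounds gives $\Ecl\le C(a+\sqrt D)^2/a\le2C(a+D/a)$.
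\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cl}]
We always have $\Ecl\le2$, so we may assume $T\ge\log\Gamma$. By (F3), Fatou's lemma and $\E Q=P$,
\[
\frac{N(\tau)}{\sqrt s}\le\frac{\E\varphi(g)}{\sqrt s}\le\liminf_{h\downarrow0}\E\,\frac{Q(A^h)-Q(A)}{h}=\Per(A).
\]
At the start, $N(0)\ge cB(s_0)$. So $\log(N/\sqrt s)$ increases by at most $\log(\Gamma/c)\le C\log\Gamma$ on $[0,T]$. Lemmas~\ref{lem:pot} and~\ref{lem:ctrl} now give
\[
\frac1T\int_0^T\Ecl\,d\tau\le C\Big(a+\frac{\log\Gamma}{aT}\Big).
\]
Take $a=\sqrt{\log\Gamma/T}$. For the last claim, take $T=C\eps^{-2}\log\Gamma$.
\end{proof}

\section{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{th:low}(i)]
Put $\rho=1-\eps$. Let $K\ge1$ have the law of Sibuya (1979), given by
\[
\Prob(K>k)=\prod_{j=1}^k(1-\rho/j),\qquad \E z^K=1-(1-z)^\rho .
\]
With $w_k=\Prob(K=k)$, Eq.~\eqref{eq:herm} gives $V(s)=s^\rho$ and $R(s)=\eps s^\rho$. So the infidelity is $\eps$ at every scale. We truncate to make the energy finite.

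Let $n=\lfloor\kappa^{1/\eps}/e\rfloor\ge\kappa^{1/\eps}/6$. Let $p$ be a polynomial with Hermite weights $w_k=\Prob(\min(K,n)=k)$. It has mean $0$ and variance $1$. By induction on $n$,
\[
\E p'^2=\E\min(K,n)=\prod_{j=1}^{n-1}(1+\eps/j)\le(en)^\eps\le\kappa .
\]

Truncation does not increase $V$, and it lowers $R$ by at most $\Prob(K>n)\Prob(M_n\le1)$. We have
\[
\Prob(K>n)=\eps\prod_{j=2}^n(1-\rho/j)\le2\eps n^{-\rho},\qquad \Prob(M_n\le1)\le2\,\E2^{-M_n}\le2e^{-ns/2}.
\]
If $ns\ge1$, then $n^{-\rho}\le s^\rho$, so $\Ereg(s)\ge\eps(1-4e^{-ns/2})$. If $ns<1$, this bound is negative and holds trivially.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}(ii)]
Take $p$ from part (i), with parameters $\kappa=(\Gamma/20)^2$ and $\eps_1=C_1\eps^2<1$, where $C_1$ is a large absolute constant. In this proof, $V$ and $R$ refer to $p$. Put $s_*=\Gamma^{-1/\eps_1}$. For large $\Gamma$ we have $\kappa\ge72\Gamma$, so $s_*\kappa^{1/\eps_1}\ge72$. Hence $R/V\ge\eps_1/2$ on $[s_*,1]$.

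\emph{The classifier.} Let $p_d(x)=d^{-1/2}\sum_jp(x_j)$. Let $p_d^h(x)$ be the supremum of $p_d$ on the open ball of radius $h$ around $x$, so that $\{p_d>\theta\}^h=\{p_d^h>\theta\}$. Fatou's lemma and dominated convergence give
\[
\int\Per(\{p_d>\theta\})\,d\theta\le\lim_{h\downarrow0}\frac{\E[p_d^h-p_d]}{h}=\E\|\nabla p_d\|\le\sqrt\kappa .
\]
Choose $\theta_d\in[0,1]$ such that $A_d=\{p_d>\theta_d\}$ has $\Per(A_d)\le2\sqrt\kappa$. By the central limit theorem, $B(1)\ge1/10$ for large $d$. So $\Per(A_d)\le\Gamma B(1)$.

Suppose that, for every large $d$, some scale $s_d\in[s_*,1]$ and some choice of halfspaces $H$ give infidelity below $\eps$. Pass to a subsequence along which $s_d\to s$ and $\theta_d\to\theta$.

\emph{Local decomposition.} Write a point of the neighborhood as $\tilde\mu+\sqrt{s_d}\,G$, with $G$ standard Gaussian. Expanding each coordinate in Hermite polynomials gives
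\[
p_d(\tilde\mu+\sqrt{s_d}\,G)=m_d+\ell(G)+q(G),\qquad q(G)=d^{-1/2}\sum_jq_j(G_j).
\]
Here $m_d$ does not depend on $G$, $\ell$ is linear, and $q_j$ is orthogonal to $1$ and $G_j$. The coefficients of $q_j$ are fixed polynomials in $(\tilde\mu_j,\sqrt{s_d})$.

Let $G'$ be an independent copy of $G$. The vector $(m_d,\ell(G),q(G),\ell(G'),q(G'))$ is a normalized sum of $d$ i.i.d.\ centered vectors with uncorrelated entries and uniformly bounded third moments. It therefore converges in law to independent Gaussians with variances $1-V$, $V-R$, $R$, $V-R$, $R$, evaluated at $s$.

\emph{Two points that $H$ cannot distinguish.} Let $\Pi$ be the orthogonal projection onto the span of $\nabla\ell$ and the normal of $H$. Set $G''=\Pi G+(I-\Pi)G'$. Given $\tilde\mu$, this vector is standard Gaussian. Also $\ell(G'')=\ell(G)$, and $H$ gives the same label to the points indexed by $G$ and $G''$.

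We claim that $q(G'')-q(G')\to0$ in probability. The increment $G''-G'=\Pi(G-G')$ has expected squared norm at most $4$. With probability tending to one, all coordinates of $\tilde\mu$, $G'$ and $G''$ are at most $\log d$ in absolute value. On that event, the diagonal Hessian of $q$ has norm $(\log d)^{O(1)}/\sqrt d$ on the segment $[G',G'']$, with constants depending on $p$. Given $\tilde\mu$, the coordinates of $\nabla q(G')$ are independent, and they are centered because $\E q_j'(G_j)=\E G_jq_j(G_j)=0$. So
\[
\E\big[\|\Pi\nabla q(G')\|^2\mid\tilde\mu\big]\le(\log d)^{O(1)}/d\quad\text{when }\|\tilde\mu\|_\infty\le\log d .
\]
Taylor's formula proves the claim.

\emph{Conclusion.} The values of $p_d$ at the points indexed by $G$ and $G''$ thus converge to a standard Gaussian pair with correlation $1-R$. Whenever $A_d$ labels these points differently, $H$ errs on one of them. By \eqref{eq:straddle}, $\liminf\E\,Q(A_d\triangle H)\ge c\sqrt R$.

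On the other hand, $B(s_d)\le\E[2m(1-m)]$, which is the probability that $A_d$ labels the points indexed by $G$ and $G'$ differently. That pair has limiting correlation $1-V$, so $\limsup B(s_d)\le C\sqrt V$. The lower limit of the infidelity is therefore at least $c\sqrt{R/V}\ge c\sqrt{C_1/2}\,\eps$. For large $C_1$ this is a contradiction.
\end{proof}

\section{Removing the jitter}

\begin{proof}[Proof of Theorem~\ref{th:nojitter}]
Given $\xi_0$, run the process of Section~7 for the law $\N(\xi_0,I_d)$. Its neighborhoods are $\N(\xi_0+\sqrt{1-s}\,G,\,sI_d)$, with $G$ standard Gaussian. Call them \emph{auxiliary}, and let $V$ and $B$ refer to them, with all expectations also averaging over $\xi_0$.

The proofs of Theorem~\ref{th:cl} and of \eqref{eq:cons} apply unchanged. Indeed, they use only the formulas for $V'$ and $N'$, which can be averaged over $\xi_0$, bounds on a single neighborhood, and the fact that neighborhoods average to the law of $\xi$.

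\emph{A faithful auxiliary scale.} We have $V(1)=v_0$, so \eqref{eq:mono} gives $V(s)\ge sv_0$. In case (ii), the quotient in \eqref{eq:cons} is thus at most $\kappa$.

In case (i) we use the rotation argument of Kindler and O'Donnell (2012). The number $2V(s)$ is the probability that $f$ differs at two Gaussian points at angle $\arccos(1-s)\ge\sqrt{2s}$, and $V$ is nondecreasing. A quarter turn splits into at most $3/\sqrt s$ rotations by at most this angle. A union bound gives $B(s)\ge V(s)\ge\sqrt s\,v_0/3$. So Theorem~\ref{th:cl} applies at $s_0$ with $3\Gamma$.

In both cases, some $s$ in the stated range has auxiliary infidelity at most $\eps$.

\emph{Transfer.} The numerator and the denominator of the infidelity each have the form $\E u(\sqrt v\,G)$, for a function $u$ with values in $[0,1]$. The auxiliary neighborhoods correspond to $v=1-s$. Those of the theorem correspond to $v=1$ or $v=(1-s)^2$, with the same functions $u$.

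Put $\Lambda=\log(e/(\eps sv_0))\ge1$. The left side of \eqref{eq:small} is increasing in $s_0$, so $8s\sqrt d\le1/(4\Lambda)$. By Lemma~\ref{lem:var}, changing $v$ multiplies $\log(e/\E u)$ by a factor between $e^{-1/(4\Lambda)}$ and $e^{1/(4\Lambda)}$.

Let $D_0\ge sv_0$ be the auxiliary denominator, so that $\log(e/(\eps D_0))\le\Lambda$. The auxiliary numerator is at most $\eps D_0$, so the new one is at most $e^{1/4}\eps D_0$. Since $\Lambda(e^{1/(4\Lambda)}-1)\le0.3$, the new denominator is at least $e^{-0.3}D_0$. The ratio is at most $2\eps$.
\end{proof}

\section{Technical lemmas}

\subsection{Gaussian estimates}

For a standard Gaussian pair with correlation $\cos\alpha$, the probability that $\theta$ lies between the two values is $\frac1\pi\int_0^\alpha e^{-\theta^2/(1+\cos u)}du$ (Owen, 1956). For $\theta\in[0,1]$ and correlation $1-v$ with $v\in[0,1]$, it follows that
\begin{equation}\label{eq:straddle}
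\Prob(\theta\text{ lies between the two values})\asymp\sqrt v .
\end{equation}

\begin{lemma}[Change of variance]\label{lem:var}
Let $u:\R^d\to[0,1]$ not vanish almost everywhere, and set $y(v)=\log(e/\E u(\sqrt v\,G))$. Then $|y'(v)|\le8\sqrt d\,y(v)$ for $v\ge1/4$.
\end{lemma}

\begin{proof}
Differentiating the Gaussian density gives $\frac{d}{dv}\E u=\frac1{2v}\E[u\,(\|G\|^2-d)]$. Let $X=|\|G\|^2-d|/(4\sqrt d)$. The chi-squared bound $\E e^{z(\|G\|^2-d)}\le e^{2dz^2}$, valid for $|z|\le1/4$, gives $\E e^X\le2e^{1/8}\le e$. By Jensen's inequality,
\[
\frac{\E[uX]}{\E u}\le\log\frac{\E[ue^X]}{\E u}\le y(v).
\]
Hence $|y'|\le(2\sqrt d/v)\,y$.
\end{proof}

\subsection{External results}

\noindent\textbf{(F1) Filtering equation} (Fujisaki et al., 1972). In the setting of Section~7, the process $\bar W_t=y_t-\int_0^t\E_{Q_u}[x]\,du$ is a Brownian motion for the filtration of $y$. For bounded measurable $f$, the martingale $m_t=\E_{Q_t}f$ satisfies $dm_t=b_t^\top d\bar W_t$.

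\medskip\noindent In the remaining statements, $Q$ is any $s$-log-concave probability measure.

\medskip\noindent\textbf{(F2) Poincar\'e inequality} (Brascamp and Lieb, 1976). For locally Lipschitz $f$, $\Var_Qf\le s\,\E_Q\|\nabla f\|^2$.

\medskip\noindent\textbf{(F3) Isoperimetry} (Bakry and Ledoux, 1996). For every Borel set $A$,
\[
\liminf_{h\downarrow0}\frac{Q(A^h)-Q(A)}{h}\ge\frac{\varphi(\Phi^{-1}(Q(A)))}{\sqrt s}.
\]

\noindent\textbf{(F4) Marginals} (Brascamp and Lieb, 1976; Caffarelli, 2000). For a unit vector $u$, the law of $u^\top x/\sqrt s$ under $Q$ is $1$-log-concave. The increasing map that sends $\N(0,1)$ to a $1$-log-concave law on $\R$ is $1$-Lipschitz.

\end{document}
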